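\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\title{Non-Identifiable Pedigrees:\\ A Two-Site Classification and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two pedigrees are non-identifiable when they give the same likelihood to all genotype data. Kirkpatrick stated that equality of the likelihoods on $T\ge 2$ linked sites is equivalent to an isomorphism between two collapsed hidden Markov models. These models take exponential time to construct.

We prove a stronger statement whenever one of the two pedigrees is \emph{simple}, meaning that no typed individual is inbred and no typed pair is related in more than one way. All loop-free pedigrees are simple, and the other pedigree may be arbitrary. Agreement on two sites, for three individuals at a time, already forces non-identifiability. Every tie is produced by four explicit moves, and ties can be detected in polynomial time.

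Without simplicity, we show that the stated equivalence is false for every fixed number of sites. For each even $T\ge4$ there are two pedigrees, with $8T$ meioses and no inbreeding, that agree on $T-1$ sites and differ on $T$.
\end{abstract}

\noindent{\bf Keywords:} pedigrees, identity by descent, linkage, identifiability.

\section{Introduction}

\paragraph{Motivation.}
Relationship testing and pedigree reconstruction rank candidate families by likelihood. To interpret the winner, one must know which other pedigrees tie with it. One would also like to know how many linked sites have to be examined jointly to break every tie that can be broken.

Donnelly~\cite{Don} described inheritance along a chromosome as a random walk on a hypercube. He observed that moving the common ancestors of two cousins, while keeping the total number of meioses, leaves their pattern of sharing unchanged. Thompson~\cite{Tho} computed two-locus kinship and compared it with three-locus identity; see Vigeland~\cite{Vig} for further two-locus coefficients. Thatte constructed pedigrees that are not determined by their proper subpedigrees~\cite{Tha1}, and obtained partial identifiability results in a model with mutation~\cite{Tha2}. Kim et al.~\cite{Kim} study the reconstruction of random pedigrees.

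The closest work is that of Kirkpatrick~\cite{Kir}. Theorem~1 there states that the likelihoods of two pedigrees on $T\ge2$ sites coincide if and only if their maximum ensemble partitions~\cite{KK} are properly isomorphic. This criterion takes exponential time, and it does not describe the pedigrees that satisfy it. Moreover, the argument given for ``only if'' uses just the uniqueness of each partition. We show in Section~\ref{s:ex} that uniqueness is not enough.

Our Theorem~\ref{t:main} proves the criterion when at least one pedigree is simple, and strengthens it in three ways. Only marginals on two sites and three individuals need to be compared. The ties are classified completely in terms of the pedigree graph. The test takes polynomial time. The number of typed individuals and the number of generations are unrestricted, and biallelic markers suffice.

Our Theorem~\ref{t:ring} refutes the criterion for general pedigrees, for every fixed $T$. The number of sites needed can be linear in the size of the pedigrees and exponential in their depth.

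One case is left open. The hypothesis of~\cite{Kir} can also be read as equality for all $T$ at once. When neither pedigree is simple, we neither prove nor refute that version.

\section{Background}

A \emph{pedigree} is a finite directed acyclic graph in which every individual is a founder or has one father and one mother. Its $n$ edges are called \emph{meioses}. A set $\chi$ of named individuals is \emph{typed}. They need not be leaves, and pedigrees under comparison have the same $\chi$. A vertex counts as its own ancestor and descendant. An individual is \emph{inbred} if its parents have a common ancestor. We write $[\cdot]$ for an indicator.

\paragraph{The Hidden Markov Model.}
We use the autosomal model of~\cite{Kir}. In an inheritance vector $x\in\{0,1\}^n$, the bit $x_e$ says which allele of the parent is passed along $e$. Two alleles are \emph{identical by descent} (IBD) if they trace back to the same founder allele. The vector $X_1$ at the first site is uniform, and $X_{t+1}$ is obtained from $X_t$ by flipping each bit independently with probability $\theta_t$. Founder alleles are drawn independently at all sites, from a fixed distribution with at least two values of positive probability. We observe the unordered genotypes of $\chi$.

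Pedigrees $P$ and $Q$ \emph{agree on $T$ sites} if their likelihoods are equal for all data and all $\theta\in[0,\frac12]^{T-1}$. They are \emph{non-identifiable} if they agree on $T$ sites for every $T$.

Put $\sigma_e=(-1)^{x_e}$ and $z=1-2\theta_1$, and expand functions of $x$ as $f=\sum_A\hat f(A)\prod_{e\in A}\sigma_e$. Independence of the bits gives
\begin{equation}\label{e:four}
\E[f(X_1)g(X_2)]=\sum_A\hat f(A)\hat g(A)z^{|A|}.
\end{equation}

\paragraph{The Maximum Ensemble Partition.}
Consider partitions of $\{0,1\}^n$ for which the emission distribution, and the probability of moving into any given block, are constant on each block for every $\theta$. The coarsest one is the \emph{maximum ensemble partition} $m(P)$~\cite{KK}. A \emph{proper isomorphism} is a bijection $m(P)\to m(Q)$ that preserves emission and transition probabilities. It also preserves the initial distribution, which is the transition distribution at $\theta=\frac12$. So it implies non-identifiability.

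\paragraph{Simple Pedigrees.}
A \emph{trek} between distinct individuals $a$ and $b$ is the edge set of two edge-disjoint directed paths from one individual, the \emph{apex}, to $a$ and to $b$. One of the paths may have length zero. Two treks are \emph{twins} if they consist of the same vertex-disjoint paths from two full siblings to $a$ and $b$, completed once through the father and once through the mother.

\begin{definition}
A pedigree is \emph{simple} if no typed individual is inbred, and any two typed individuals have no trek, exactly one trek, or exactly two treks which are twins.
\end{definition}

\paragraph{The Skeleton.}
The marriage graph $M(P)$~\cite{CTS} has a vertex for each individual and for each \emph{mating}, that is, each couple with a child. Its \emph{arcs} go from both parents to their mating, and from the mating to each of their children.

A walk, taken without regard to direction, is \emph{open} if it never immediately retraces an arc and no two consecutive arcs both point into their common vertex. An open walk climbs to a \emph{peak} and then descends. A \emph{link} is an open path between distinct typed individuals.

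A link gives one trek if its peak is an individual, and two twins if its peak is a mating. Hence in a simple pedigree each related typed pair has exactly one link $L_{ab}$, and this link accounts for all its treks. If $M(P)$ has no undirected cycle, then nobody is inbred and all treks of a pair come from the one path that joins it. So loop-free pedigrees are simple.

An open path between individuals has one of five \emph{types}. It is \emph{lineal} if its peak is an end, and \emph{half} if its peak is an interior individual. If the peak is a mating, let $r$ be the number of ends not adjacent to it. The type is then \emph{sibling}, \emph{avuncular} or \emph{cousin} for $r=0,1,2$.

The \emph{skeleton} $\Gamma(P)$ is the union of $\chi$ and all links. A vertex is \emph{plain} if it is not typed and has degree two in $\Gamma(P)$.

\section{Methods}

Let $J$ be a directed path of positive length in $\Gamma(P)$, from $w$ to $w'$. We call $J$ \emph{admissible} in the following four cases.
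\begin{description}
\item[(L)] $J$ is a whole connected component of $\Gamma(P)$.
\item[(A)] All vertices of $J$ are plain, and its component is
$a\leftarrow w\to\cdots\to w'\to b$.
\item[(H)] $J$ lies in a path $m\leftarrow w\to\cdots\to w'\to m'$. All vertices of $J$ are plain, and $m,m'$ are matings with one child each in $\Gamma(P)$.
\item[(C)] $J$ lies in a path $m\leftarrow u\leftarrow w\to\cdots\to w'\to u'\to m'$. All vertices of $J$, as well as $u$ and $u'$, are plain, and $m,m'$ are matings with one child each in $\Gamma(P)$.
\end{description}
Reversing $J$ turns an isolated line of descent upside down in (L), and exchanges the roles in an isolated avuncular pair in (A). In (H) and (C) it is Donnelly's move of a common ancestor or ancestral couple, made inside a larger pedigree.

\begin{theorem}\label{t:main}
Let $P$ be a simple pedigree and let $Q$ be any pedigree. The following are equivalent.
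\begin{enumerate}
\item[(a)] For every set of at most three typed individuals, the marginal likelihoods of $P$ and $Q$ agree on two sites.
\item[(b)] $Q$ is simple and, up to an isomorphism fixing $\chi$ pointwise, $\Gamma(Q)$ arises from $\Gamma(P)$ by reversing a set of vertex-disjoint admissible paths.
\item[(c)] There is a proper isomorphism $m(P)\to m(Q)$.
\item[(d)] $P$ and $Q$ are non-identifiable.
\end{enumerate}
\end{theorem}

The main work is to show that (a) implies (b). We extract a few polynomials from the likelihood, use them to recover the undirected skeleton, and then compare orientations.

\paragraph{Two-Site Polynomials.}
Let $a,b,c$ be distinct typed individuals. Let $I_a(x)$ indicate that the two alleles of $a$ are IBD. Let $N_{ab}(x)$ count the IBD pairs formed by an allele of $a$ and an allele of $b$, and let $N_{abc}(x)$ count IBD triples in the same way. Put
\[
\Phi_{ab,ac}(z)=\E[N_{ab}(X_1)N_{ac}(X_2)],\qquad
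\Phi_{ab}(z)=\E[N_{ab}(X_1)N_{ab}(X_2)].
\]
We call all these polynomials, together with the numbers $\E I_a$ and $\E N_{abc}$, the \emph{signature} of the pedigree. Note that $\E I_a>0$ exactly when $a$ is inbred, and $\E N_{abc}>0$ exactly when $a,b,c$ have a common ancestor.

\begin{lemma}\label{l:sig}
If $P$ is simple and (a) holds, then $P$ and $Q$ have the same signature. (Proof in the Appendix.)
\end{lemma}

We compute signatures by a form of Wright's path counting~\cite{Wri}. Suppose that no typed individual is inbred, and let $S$ be a trek between typed $a$ and $b$. A vertex other than the apex at which its two paths meet is a \emph{crossing}. A crossing is inbred, so it is neither $a$ nor $b$, and the parts of the two paths below it form a smaller trek. In particular, treks between typed individuals of a simple pedigree have no crossings.

Let $U_S(x)$ indicate that all of the following hold.
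\begin{itemize}
\item At a vertex with one incoming meiosis and one outgoing meiosis $e$ in $S$, the bit $x_e$ selects the allele that arrived along $S$. We call $e$ a \emph{gate}.
\item At a crossing, the bits of the two outgoing meioses differ.
\item If the apex has two outgoing meioses, the \emph{top pair}, their bits are equal.
\end{itemize}
Tracing an IBD pair back to its first common allele gives a trek with $U_S=1$. Conversely, such a trek determines exactly one IBD pair. Therefore
\begin{equation}\label{e:trek}
N_{ab}=\sum_S U_S .
\end{equation}

Each $U_S$ is a product of factors $(1\pm\sigma_e)/2$ and $(1\pm\sigma_e\sigma_{e'})/2$ in disjoint sets of bits. Write $\mu_S=\E U_S$. For treks $S,S'$ without crossings, group the bits by parent and apply (\ref{e:four}) to each group. This gives
\begin{equation}\label{e:cross}
\E[U_S(X_1)U_{S'}(X_2)]=\mu_S\mu_{S'}(1+z)^\alpha(1-z)^\beta(1+z^2)^\gamma .
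\end{equation}
Here $\alpha$ and $\beta$ count the common gates with equal and with opposite prescribed values. The exponent $\gamma$ is $1$ if the treks share a top pair, and $0$ otherwise.

For a simple pedigree, let $d$ be the number of bits in each trek indicator of $L_{ab}$. We obtain the familiar two-locus formulas for standard relationships (compare~\cite{Tho}):
\begin{equation}\label{e:table}
\begin{array}{l|c|l}
\text{link}&\ \text{arcs}\ &\ 4^d\,\Phi_{ab}(z)\\ \hline
\text{lineal}&2d+2&\ (1+z)^d\\
\text{half}&2d&\ 4(1+z)^{d-2}(1+z^2)\\
\text{peak a mating}\ &2d-2&\ 8(1+z)^{d-2}(1+z^2)+8(1+z)^{d-2-r}(1-z)^r
\end{array}
\end{equation}
We will also use the following observation.
\begin{itemize}
\item[$(*)$] Suppose that $L_{ab}$ and $L_{ac}$ meet exactly in an initial segment, and that the last individual $u$ of this segment comes strictly after their common peak. Then $\Phi_{ab,ac}$ is a positive multiple of the polynomial that (\ref{e:table}) assigns to the path from $a$ to $u$.
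\end{itemize}
Indeed, the gates below $u$ are different meioses for the two links, so averaging over them contributes a constant.

\begin{lemma}\label{l:pair}
If $P$ is simple and $Q$ has the same signature, then $Q$ is simple. The same typed pairs are related in both, and their links have the same types and lengths. (Proof in the Appendix.)
\end{lemma}

\begin{lemma}\label{l:open}
In the skeleton of a simple pedigree, there is at most one directed path between any two vertices. Every open walk of positive length is a path and is contained in a link. (Proof in the Appendix.)
\end{lemma}

\begin{lemma}\label{l:glue}
If simple pedigrees $P$ and $Q$ have the same signature, then there is an isomorphism between their undirected skeletons that fixes $\chi$ pointwise and maps each $L_{ab}$ to $L_{ab}$. (Proof in the Appendix.)
\end{lemma}

\begin{proof}[of Theorem~\ref{t:main}]
We have seen that (c) implies (d), and (d) implies (a) by marginalization.

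\medskip\noindent
(a)$\Rightarrow$(b). By Lemma~\ref{l:sig} the signatures are equal, and this is all that we use. By Lemmas~\ref{l:pair} and~\ref{l:glue}, $Q$ is simple and the two skeletons are orientations of one graph. They have the same links, with the same types. They also have the same matings, since these are the vertices at odd distance from $\chi$. Let $\Delta$ be the set of arcs on which the orientations differ.

\smallskip\noindent\emph{The shape of $\Delta$.}
By Lemma~\ref{l:open}, two arcs at a vertex are consecutive on some link unless both point into it. So a vertex with two incoming arcs in one orientation has the same two in the other. In-degrees are at most two, so such a vertex is not incident with $\Delta$. Thus vertices incident with $\Delta$ have in-degree at most one in both orientations. It follows that $\Delta$ is a union of vertex-disjoint directed paths, and that every other arc at a vertex of these paths points away from that vertex.

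Let $J$ be one of the paths, directed from $w$ to $w'$ in $P$. We must show that it is admissible. Extend it to a link $L_{ab}$ that visits $a,w,w',b$ in this order. The peak is $w$ in $P$ and $w'$ in $Q$. Each vertex of $L_{ab}$ outside $J$ has an incoming arc outside $\Delta$, so it is not incident with $\Delta$. The situation is symmetric under exchanging $(P,w,a)$ with $(Q,w',b)$.

A \emph{branch} at $v\in L_{ab}$ is an arc outside $L_{ab}$ that leaves $v$; this means the same in both orientations. A branch leads down to a typed individual $c$. By Lemma~\ref{l:open}, the links $L_{ac}$ and $L_{bc}$ follow $L_{ab}$ to $v$ and then descend to $c$.

\smallskip\noindent\emph{Lineal type.}
Here $w=a$ and $w'=b$. Suppose there is a branch at $v$. The link $L_{ac}$ is lineal in $P$ and has peak $v$ in $Q$, so $v=a$. By symmetry $v=b$, a contradiction. Hence (L) holds.

\smallskip\noindent\emph{In all other cases the vertices of $J$ are plain.}
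Now $w$ and $w'$ are interior to $L_{ab}$, and they are both individuals or both matings. If $v\in J$ were typed, then $L_{av}$ would be lineal in $Q$ and have peak $w$ in $P$. This forces $v=w$, and by symmetry $v=w'$, a contradiction.

Suppose there is a branch at $v\in J$. By symmetry assume $v\ne w$. The link $L_{ac}$ has peak $w$ in $P$ and peak $v$ in $Q$, so $v$ is a mating exactly when $w$ is. Let $u$ be the last individual shared by $L_{ab}$ and $L_{ac}$, and let $2k$ be its distance from $a$ along them. In $P$, observation $(*)$ shows that $\Phi_{ab,ac}$ has degree $k$ if $v$ is an individual, and $k+1$ if $v$ is a mating.

In $Q$, each top pair for $L_{ac}$ contains a meiosis into the branch, so $\gamma=0$ in (\ref{e:cross}). The common gates are among the $k$ meioses from $u$ down to $a$. If $v$ is an individual, then $u=v$ and the first of these is not a gate for $L_{ac}$. So the degree is at most $k-1$ or $k$, respectively. This contradiction shows that all vertices of $J$ are plain.

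\smallskip\noindent\emph{Half type.}
Let $m$ be the mating before $w$ on $L_{ab}$, and suppose there is a branch at $m$. Let $2k$ be the distance from $b$ to $w$ along the link. In $Q$, the polynomial $\Phi_{ba,bc}$ has degree $k$ by $(*)$. In $P$, the two treks have different top pairs and $k-1$ common gates, so the degree is $k-1$. Hence $m$ has no branch, and symmetry gives (H).

\smallskip\noindent\emph{Sibling and avuncular types.}
The sibling type is impossible, since $L_{ab}$ would contain only one mating. In the avuncular type, $w$ is adjacent to $a$ and $w'$ to $b$. Any further arc at $a$ is a branch, and then $L_{bc}$ would be of cousin type in $P$ and avuncular in $Q$. So there is no such arc, and symmetry gives (A).

\smallskip\noindent\emph{Cousin type.}
Let $m\leftarrow u\leftarrow w$ be the part of $L_{ab}$ just before $w$. The path from $b$ to $u$ is avuncular in $P$ and of cousin type in $Q$, so $u$ is not typed. Suppose there is a branch at $u$ or at $m$. By $(*)$, $\Phi_{ba,bc}$ is then a multiple of the last polynomial in (\ref{e:table}) for both $r=1$ and $r=2$, with the same $d$. These two polynomials are different and have the same constant term, a contradiction. Symmetry gives (C).

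\medskip\noindent
(b)$\Rightarrow$(c). The links are the open paths of the skeleton with typed ends. So the skeleton determines the treks and their indicators, once we say of each arc into a mating whether it comes from the father or the mother. Changing this choice at a mating only renames the two alleles of each child: it exchanges the child's incoming meioses and complements the bits of its outgoing ones. The treks determine which typed alleles are IBD, as in (\ref{e:trek}). Hence the skeleton determines the emission distribution as a function of $x$, up to permuting bits, complementing bits and adding unused bits. We check that admissible reversals preserve this function in the same sense.

In (H) and (C), let $q,q'$ be the children of $m,m'$ in the skeleton. If a trek uses a meiosis of the stretch from $q$ to $q'$, then its link contains the whole stretch. A link has only one peak, so different paths $J$ involve different meioses. The bits of the stretch enter only through the indicator that it delivers IBD alleles to $q$ and $q'$. After renaming and complementing bits, this indicator is
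\[
y_1\cdots y_k\,[x_0=x_0']\quad\text{in (H)},\qquad
y_1\cdots y_k\sum_{\epsilon=0,1}[s=s'=\epsilon]\,[x_\epsilon=x'_\epsilon]\quad\text{in (C)}.
\]
The number $k$ depends only on the length of the stretch, so the reversal does not change it.

Different components of the skeleton use different bits and emit independently. In (A), the emission of the component depends only on
\[
N_{ab}=y_1\cdots y_k\sum_{\epsilon=0,1}[s=\epsilon]\,[x_\epsilon=x'_\epsilon],
\]
which has the same form after the reversal.

In (L), each interior individual of $J$ has one gate. A set of at least two typed individuals on $J$ shares exactly one founder allele if all gates strictly between its first and last members have their prescribed values, and shares none otherwise. Each typed individual carries two distinct founder alleles. By inclusion--exclusion, these counts give the number of founder alleles with each non-empty set of typed carriers, and thus the emission. This description does not depend on the direction of $J$.

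So, after unused bits are dropped, an isometry of hypercubes carries the emissions of $P$ to those of $Q$. The partition that forgets unused bits satisfies both conditions in the definition of $m(P)$. Hence $m(P)$ is the pullback of the maximum ensemble partition of the smaller cube, and likewise for $Q$. The isometry preserves transition probabilities, so it induces a proper isomorphism. \qed
\end{proof}

\begin{corollary}
Suppose that $P$ and $Q$ have non-overlapping generations, with all typed individuals in one generation, and that $P$ is simple. Then they are non-identifiable if and only if $Q$ is simple and $\Gamma(P)\cong\Gamma(Q)$ by a map fixing $\chi$ pointwise.
\end{corollary}
\begin{proof}
In both pedigrees the peak of every link is its midpoint, so no path is reversed in (b). \qed
\end{proof}

Beyond simple pedigrees, no fixed number of sites is enough.

\begin{theorem}\label{t:ring}
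For every even $T\ge4$ there are pedigrees $P$ and $Q$, each with $8T$ meioses, two typed individuals and no inbred individual, such that
\begin{enumerate}
\item $P$ and $Q$ agree on $T-1$ sites;
\item their $T$-site likelihoods differ for every $\theta\in(0,\frac12)^{T-1}$.
\end{enumerate}
In particular, there is no proper isomorphism $m(P)\to m(Q)$. If $T=2^g$, the pedigrees can be chosen with non-overlapping generations and depth $g+2$. (Construction in Section~\ref{s:ex}, proof in the Appendix.)
\end{theorem}

\begin{corollary}\label{c:sites}
Let $t(n)$ be the least $T$ such that any two pedigrees with at most $n$ meioses that agree on $T$ sites are non-identifiable. For $n\ge32$,
\[
2\lfloor n/16\rfloor\le t(n)\le 2^{n+1}.
\]
\end{corollary}
The lower bound follows from Theorem~\ref{t:ring}. The upper bound is the standard dimension argument for probabilistic automata~\cite{Paz}, which we recall in the Appendix.

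\section{Examples}\label{s:ex}

\paragraph{Full Cousins with Further Relatives.}
Kirkpatrick~\cite{Kir} found a half-cousin tie with three typed individuals, and expected a full-cousin analogue. Move (C) supplies one. Let $q$ and $q'$ be second cousins in $P$, and first cousins twice removed in $Q$. We may type them, any of their descendants, and any relatives through their other parents. As long as the pedigrees are simple, they remain non-identifiable.

\paragraph{Two Sites and Three Individuals Are Needed.}
Half-siblings and an avuncular pair agree on one site, but not on two, by (\ref{e:table}). Three individuals can be pairwise first cousins through one sibship of three, or through a cycle of three sibships of two~\cite{GM}. Both pedigrees are simple, and every pair has the same likelihood in both on any number of sites. Only the first has $\E N_{abc}>0$. So neither number in Theorem~\ref{t:main}(a) can be lowered.

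\paragraph{A Pair Related in Two Ways.}
Let $b$ be the child of founders $w_0,w_1$. Let $c$ be the child of $h_0,h_1$, and let $a$ be a child of $c$. In $P$, each $h_\epsilon$ is a child of $w_\epsilon$. In $Q$, both are children of $w_0$. All other parents are new founders, and $\chi=\{a,b\}$. Each pedigree has ten meioses. In $P$ nobody is inbred and there are just two treks between $a$ and $b$, but they are not twins.

\begin{proposition}\label{p:small}
These pedigrees agree on three sites but not on four. (Proof in the Appendix.)
\end{proposition}
So Theorem~\ref{t:main} would fail if the definition of a simple pedigree allowed two arbitrary treks.

\paragraph{Rings of Double Half-Cousins.}
We now construct the pedigrees of Theorem~\ref{t:ring}. The idea of a parity twist that can be moved away from any small set of probes is that of Cai, F\"urer and Immerman~\cite{CFI}. Thatte~\cite{Tha1} used a parity construction for subpedigrees.

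Take indices $i$ modulo $T$ and $\epsilon$ modulo $2$, and fix $\tau\in\{0,1\}^T$. The pedigree $P_\tau$ is built as follows.
\begin{itemize}
\item The founder $f_{i,\epsilon}$ is a parent of $h_{i,\epsilon}$ and of $h_{i+1,\epsilon+\tau_i}$. It is male for even $i$ and female for odd $i$.
\item The individual $c_i$ has father $h_{i,0}$ and mother $h_{i,1}$.
\item The father of $a$ has a binary tree of ancestors whose topmost members are the $c_i$ with odd $i$, each appearing once. The father of $b$ has such a tree on the $c_i$ with even $i$. The trees do not depend on $\tau$, and sexes in them are assigned as needed.
\item The mothers of $a$ and $b$ are new founders, and $\chi=\{a,b\}$.
\end{itemize}
We take $P=P_{(0,\dots,0)}$ and $Q=P_{(1,0,\dots,0)}$. There are $2T+T+(T-2)+2=4T$ non-founders, hence $8T$ meioses. The ancestors of $a$ form a tree, as do those of $b$, so nobody is inbred. For $T=2^g$, complete binary trees give depth $g+2$.

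\paragraph{Equal Likelihoods without an Isomorphism.}
The following two models are not claimed to come from pedigrees. Run the inheritance chain on $\{0,1\}^4$, and emit the indicator of
\[
A=\{1000,0100,0010,0001\}\quad\text{or of}\quad A'=\{0000,1100,1010,0110\}.
\]
All distances within either set equal two. So the probability of emitting $1$ at any given sites is the same in both models, and they agree on every number of sites. Each has a unique maximum ensemble partition.

A proper isomorphism would preserve the number of neighbours that a state emitting $0$ has in the marked set, as one sees by differentiating at $\theta=0$. But $0000$ has four neighbours in $A$, and no state has four in $A'$. Hence any proof that (d) implies (c) must use the structure of pedigrees. Gross and Grupel~\cite{GG} study other indistinguishable colourings of the hypercube.

\section{A Polynomial-Time Test}

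\begin{corollary}
Given a simple pedigree $P$ and any pedigree $Q$, one can decide in polynomial time whether they are non-identifiable.
\end{corollary}
\begin{proof}
By Lemma~\ref{l:sig} and the proof of (a)$\Rightarrow$(b), the pedigrees are non-identifiable exactly when their signatures are equal. A signature has $O(|\chi|^3)$ entries. Each is a sum of at most $16$ probabilities that involve at most four allele lineages on two sites.

These can be computed by the usual recursion~\cite{Kar,Tho}. Process the non-founder alleles so that descendants come before ancestors, and keep the joint distribution of the positions of the lineages. Each step moves the lineages at one allele to the parent, using a meiosis that has not been used before. At the end, check which lineages lie on the same founder allele. There are polynomially many configurations. Their probabilities are polynomials in $z$ of degree at most $n$, with coefficients of $O(n)$ bits. \qed
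\end{proof}

A search over simple pedigrees can therefore use the signature as a key, and evaluate the likelihood once for each class of ties.

\section{Discussion}

If the true pedigree is simple, Theorem~\ref{t:main} says exactly what the likelihood determines, even against competitors of any size and with any amount of inbreeding. It determines the undirected skeleton, and the direction of every arc outside the admissible paths. Apart from two reversals of isolated components, Donnelly's moves are the only ambiguity in the skeleton.

Once pairs may be related in several ways, two sites are no longer enough, and by Theorem~\ref{t:ring} no fixed number is. Two questions remain. Is $t(n)$ polynomial in $n$? And when neither pedigree is simple, does agreement on every number of sites imply a proper isomorphism?

\section*{Appendix}

\begin{proof}[of Lemma~\ref{l:sig}]
Fix an allelic value with frequency $p\in(0,1)$, and put $v=p(1-p)$. For an allele, let $\xi$ be the indicator of this value minus $p$. If $a_0,a_1$ are the alleles of $a$, then
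\[
g_a=\xi(a_0)+\xi(a_1)\quad\text{and}\quad \pi_a=\xi(a_0)\xi(a_1)
\]
are functions of the unordered genotype. We have
\[
\E[\pi_a\mid x]=vI_a,\qquad \E[g_ag_b\mid x]=vN_{ab}.
\]
Sites are independent given the inheritance vectors, so the marginals in (a) determine $\E I_a$, $\Phi_{ab}$ and $\Phi_{ab,ac}$. In particular, no typed individual of $Q$ is inbred.

Since $a_0$ and $a_1$ are never IBD, the product $\xi(a_0)\xi(a_1)\xi(b_j)\xi(c_k)$ has conditional mean zero unless $b_j$ is IBD with one of them and $c_k$ with the other. In that case its mean is $v^2$. Hence
\[
\E[\pi_ag_bg_c]=v^2\,\E[N_{ab}N_{ac}-N_{abc}]=v^2\bigl(\Phi_{ab,ac}(1)-\E N_{abc}\bigr),
\]
which determines $\E N_{abc}$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:pair}]
No typed individual of $Q$ is inbred, so (\ref{e:trek}) holds in $Q$. A pair is unrelated exactly when $\Phi_{ab}=0$. Fix a related pair, and let $d$ be its parameter in (\ref{e:table}) for $P$.

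For a trek $S$ of this pair in $Q$, let $V_S$ be the set of meioses that occur in $U_S$. The monomial on all of $V_S$ has coefficient $\pm\mu_S$ in $U_S$. Also $\mu_S=2^{j-|V_S|}$, where $j$ is the number of two-bit factors.

The set $V_S$ determines $S$. Indeed, if $S$ has a top pair, then $V_S=S$, and its vertices of odd degree are exactly $a$ and $b$. Otherwise $V_S$ is a directed path between $a$ and $b$ with its first edge removed. In that case the apex has degree zero in $V_S$, and there is only one way to restore the edge.

So the monomials of highest degree do not cancel in (\ref{e:trek}). By (\ref{e:four}), $\max_S|V_S|=\deg\Phi_{ab}=d$. Put $k_S=2^d\mu_S$, a power of two. Comparing leading and constant coefficients with (\ref{e:table}) gives
\[
\Bigl(\sum_{|V_S|=d}k_S^2,\ \sum_S k_S\Bigr)=(1,1),\ (4,2)\ \text{or}\ (8,4)
\]
for its three rows, respectively.

In the first case there is exactly one trek, and it has $j=0$, so it is lineal.

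In the other two cases, $k_S\le2$ whenever $|V_S|=d$, so the first sum is at most twice the second. Equality holds, so every trek has $|V_S|=d$ and $k_S=2$. No trek has a crossing, since that would give a trek with fewer bits. Hence there are one or two treks, respectively, each with a top pair and $d-2$ gates.

In the case $(4,2)$ the trek has no twin, so its link is of half type. In the case $(8,4)$, call the treks $S$ and $S'$. Subtracting their two diagonal terms from $\Phi_{ab}$ gives
\[
\E[U_S(X_1)U_{S'}(X_2)]=\mu_S\mu_{S'}(1+z)^{d-2-r}(1-z)^r .
\]
By (\ref{e:cross}), the treks have all $d-2$ gates in common. The gates form the two paths that lead from the children of the apex to $a$ and $b$. So $S$ and $S'$ differ only in their apexes, and they are twins. The exponent of $1-z$ shows that $r$ is the same as in $P$.

Thus $Q$ is simple and the types agree. The lengths agree by (\ref{e:table}). \qed
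\end{proof}

\begin{proof}[of Lemma~\ref{l:open}]
Let $v$ be the peak of a link $L_{ab}$. Let $H$ be the subgraph of $M(P)$ induced on the descendants of $v$ that have a typed descendant. We show that no vertex has two incoming arcs in $H$. This proves the first claim, because every non-isolated vertex of the skeleton lies below a peak and above a typed individual.

Otherwise, choose a vertex $y$ with two incoming arcs in $H$ such that no proper descendant of $y$ has two. Then $y\neq v$ is a mating, and its parents $p_0,p_1$ lie in $H$. Every directed path in $H$ from $v$ to a descendant of $y$ passes through $y$. The two sides of $L_{ab}$ share only $v$, so one end, say $b$, is not a descendant of $y$. Let $c$ be a typed descendant of $y$.

Each $p_i$ has a common ancestor with $b$. A lowest one gives an open path from $b$ to $p_i$, possibly of length zero. It consists of ancestors of $b$ or of $p_i$, so it avoids the descendants of $y$. Prolong it through $y$ down to $c$. This gives two different links between $b$ and $c$, which contradicts simplicity.

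An open walk in the skeleton consists of two directed paths from its peak that do not begin with the same arc. By the first claim they cannot meet again, so the walk is a path.

An untyped vertex of the skeleton is interior to a link, so it has degree at least two and has an outgoing arc. An open path with an untyped end can therefore be prolonged. If its last arc points into that end, use an outgoing arc, and otherwise use any other arc. The process stops when both ends are typed, and the path is then a link. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:glue}]
By Lemma~\ref{l:pair}, the signature determines the length $\lambda_{ab}$ of each link. Let $\kappa(a;b,c)$ be the length of the common initial segment of $L_{ab}$ and $L_{ac}$. We first show that the signature determines $\kappa$. The number $\E N_{abc}$ tells us which of the following two cases holds.

Suppose $a,b,c$ have a common ancestor. Then they lie in a subtree of $M(P)$ directed away from that ancestor. The paths between them in this tree are open, so they are the three links. Hence
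\[
\kappa(a;b,c)=\tfrac12(\lambda_{ab}+\lambda_{ac}-\lambda_{bc}).
\]

Suppose they have no common ancestor. A vertex on both links descends from both peaks, so it is an ancestor of neither $b$ nor $c$. All common vertices thus lie strictly below the peaks, on the side of $a$. By Lemma~\ref{l:open} they form an initial segment. The links leave its top along different incoming arcs, so the top is a mating and $\kappa=2k+1$ for some $k\ge0$. Any trek of $L_{ab}$ and any trek of $L_{ac}$ share exactly the $k$ meioses within this segment. These are gates, and their prescribed values differ only for the highest one. By (\ref{e:cross}), $\Phi_{ab,ac}$ is a positive constant if $k=0$, and a positive multiple of $(1+z)^{k-1}(1-z)$ otherwise. So
\[
\kappa(a;b,c)=2\deg\Phi_{ab,ac}+1 .
\]

Now take disjoint paths of lengths $\lambda_{ab}$, one for each related pair. For all $a,b,c$, glue the paths for $\{a,b\}$ and $\{a,c\}$ along their first $\kappa(a;b,c)$ arcs from $a$. Add the typed individuals that have no typed relatives. The resulting graph depends only on the signature, and it maps onto the undirected skeleton. It remains to show that any two copies of a vertex $v$ have been identified.

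Let $v$ lie on two links. It cuts each into two halves, one of which may have length zero. Choose a half of the first link that does not start with an arc into $v$, and let $a$ be its typed end. The two halves of the second link start differently, where we count length zero as a way of starting. So one of them, with typed end $a'$, starts differently from the chosen half. These two halves form an open walk of positive length, which is $L_{aa'}$ by Lemma~\ref{l:open}. The gluing at $a$ identifies its copy of $v$ with the first copy, and the gluing at $a'$ identifies it with the second. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:ring}]
Only the paternal alleles of $a$ and $b$ can be IBD. So the emission depends only on $N=N_{ab}\in\{0,1\}$, in the same way for every $\tau$. We use the following notation.
\begin{itemize}
\item $W_i$ indicates that the two paternal lineages reach $c_i$ and $c_{i+1}$, in some order.
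\item $s_i$ is the bit of the meiosis out of $c_i$. It selects $h_{i,s_i}$.
\item $R_{i,\epsilon}$ indicates that $h_{i,\epsilon}$ passes on the allele it received from $f_{i,\epsilon}$.
\item $u_{i,\epsilon}$ indicates that $f_{i,\epsilon}$ gives the same allele to both its children.
\end{itemize}
Then $N=\sum_iW_iD_i$, where
\[
D_i=\sum_\epsilon\,[s_i=\epsilon]\,R_{i,\epsilon}\,u_{i,\epsilon}\,[s_{i+1}=\epsilon+\tau_i]\,(1-R_{i+1,\epsilon+\tau_i}).
\]
The $W_i$ do not depend on $\tau$, and they share no bits with the $D_j$. So for any set $B$ of sites,
\begin{equation}\label{e:ring}
\E\prod_{t\in B}N(X_t)=\sum_{(i_t)_{t\in B}}\Bigl(\E\prod_{t\in B}W_{i_t}(X_t)\Bigr)\Bigl(\E\prod_{t\in B}D_{i_t}(X_t)\Bigr).
\end{equation}

\smallskip\noindent\emph{Fewer than $T$ sites.}
Fix $i$. Complement $s_i$, exchange $R_{i,0}$ with $R_{i,1}$, and exchange $u_{i,0}$ with $u_{i,1}$. This preserves the joint law of these processes. Its effect on the formulas for the $D_j$ is to flip $\tau_{i-1}$ and $\tau_i$. So the single twist of $Q$ can be moved to any index $j$ without changing the law of the family $(D_i)$.

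Only $D_j$ involves $\tau_j$. Hence a term of (\ref{e:ring}) is the same for $P$ and $Q$ whenever $(i_t)$ omits an index. For $|B|<T$ this holds for every term. The moments (\ref{e:ring}) determine the law of a binary vector, so $P$ and $Q$ agree on $T-1$ sites.

\smallskip\noindent\emph{Exactly $T$ sites.}
Let $\theta\in(0,\frac12)^{T-1}$. The only terms that can differ are those in which each index $i$ is used at exactly one site $t_i$. Their first factors are positive, since each $W_i$ can equal $1$ and all transition probabilities are positive.

Let $\rho_i\in(0,1)$ be the correlation of a bit between the sites $t_{i-1}$ and $t_i$. Let $Z_i(\delta,\epsilon)$ be the probability that $s_i=\delta$ and $R_{i,\delta}=0$ at site $t_{i-1}$, while $s_i=\epsilon$ and $R_{i,\epsilon}=1$ at site $t_i$. It equals $(1+\rho_i)(1-\rho_i)/16$ if $\delta=\epsilon$, and $(1-\rho_i)/16$ otherwise. That is,
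\[
Z_i(\delta,\epsilon)=\frac{1-\rho_i}{32}\bigl(2+\rho_i+(-1)^{\delta+\epsilon}\rho_i\bigr).
\]
Each $u_{i,\epsilon}$ occurs at only one site and has mean $\frac12$. Therefore
\begin{align*}
\E\prod_iD_i(X_{t_i})
&=2^{-T}\sum_{\epsilon\in\{0,1\}^T}\prod_iZ_i(\epsilon_{i-1}+\tau_{i-1},\epsilon_i)\\
&=\Bigl(\prod_i\frac{1-\rho_i}{32}\Bigr)\Bigl(\prod_i(2+\rho_i)+(-1)^{\sum_i\tau_i}\prod_i\rho_i\Bigr).
\end{align*}
For the last step, expand the product. A term survives the sum over $\epsilon$ only if it takes the signed summand at every index of the cycle or at none.

So $\E\prod_{t=1}^TN(X_t)$ is strictly larger for $P$ than for $Q$. In the notation of the proof of Lemma~\ref{l:sig}, the product of $g_ag_b$ over the $T$ sites is a function of the data with mean $v^T\,\E\prod_tN(X_t)$. Hence the likelihoods differ. \qed
\end{proof}

\begin{proof}[of the upper bound in Corollary~\ref{c:sites}]
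On the disjoint union of the two state spaces, let $K_\theta$ be the transition matrix and let $F_g$ be the diagonal matrix of probabilities of emitting $g$. Let $V_T$ be the span of all vectors
\[
K_{\theta_0}F_{g_1}K_{\theta_1}F_{g_2}\cdots K_{\theta_{T-1}}F_{g_T}\mathbf 1 .
\]
The pedigrees agree on $T$ sites exactly when the difference of their initial distributions annihilates $V_T$. Since $\sum_gK_\theta F_g\mathbf 1=\mathbf 1$, the spaces $V_T$ increase. Since $V_{T+1}$ is spanned by the spaces $K_\theta F_gV_T$, they are constant as soon as two consecutive ones coincide. Their dimension is at most $2^{n+1}$, so this happens by $T=2^{n+1}$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{p:small}]
In both pedigrees the emission depends only on $N=N_{ab}\in\{0,1\}$, and
\[
N=\sum_{\epsilon=0,1}[s=\epsilon]\,R_\epsilon\,\frac{1+\eta_\epsilon\zeta_\epsilon}{2}.
\]
Here $s$ is the bit of the meiosis from $c$ to $a$. The indicator $R_\epsilon$ says that $h_\epsilon$ passes on the allele from the parent it shares with $b$. The signs $\eta_\epsilon$ and $\zeta_\epsilon$ belong to the meioses from that parent to $h_\epsilon$ and to $b$. All these processes are independent, except that $\zeta_0=\zeta_1$ in $Q$.

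Expand a product of $N$ over several sites. A term has mean zero unless each $\eta_\epsilon$ occurs an even number of times. With at most three sites, such a term contains at most one of the processes $\zeta_0,\zeta_1$, so it has the same mean in $P$ and $Q$. Hence the pedigrees agree on three sites.

With four sites, the only further terms contain each $\eta_\epsilon\zeta_\epsilon$ twice. Let $z_t=1-2\theta_t\in(0,1)$. In $Q$, the product of the four factors $\zeta$ has mean $z_1z_3$. In $P$, it has mean $z_1z_3$ if the sites are paired as $12|34$, and $z_1z_2^2z_3$ for the other two pairings. The remaining factors have the same positive mean in both pedigrees. So $\E\prod_{t=1}^4N(X_t)$ is larger in $Q$, and the likelihoods differ as in the proof of Theorem~\ref{t:ring}. \qed
\end{proof}

\end{document}
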